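\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{deff}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\Lp}{\mathcal{L}_p}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{\normalsize\textbf{EVENT-TRIGGERED DESIGN WITHOUT LOSS OF $\mathcal{L}_p$ GAIN\\ AND THE INTER-EVENT TIMES IT PERMITS}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Event-triggered designs with a positive minimum inter-event time usually guarantee a worse $\Lp$ gain than the continuous-time controller. This paper shows how to avoid the loss. We consider a locally Lipschitz control-affine loop that is globally asymptotically and locally exponentially stable, and has a proper storage function whose gradient is $O(|\xi|^{p-1})$ at the origin. Without assuming input-to-state stability, we construct a triggering condition that keeps the continuous-time gain bound exactly, with an arbitrarily small bias. Inter-event times are bounded below in terms of the initial state and the disturbance energy. An amplitude bound is needed only if the dynamics grow superlinearly in the disturbance. For $p>1$ and outputs without feedthrough the bias can be removed, at the price of a trajectory-dependent minimum inter-event time. When the Lipschitz, exponential and gradient bounds are global, any small nonincreasing inter-event time $\tau(E)$ at energy $E$ is attainable with excess output energy $O(\int_0^E\tau)$. A linear example shows that no causal rule improves this order. For the same class we also give an output-based, decentralized design.
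\end{abstract}

\section{Introduction}

In event-triggered control the actuator is refreshed only when a triggering condition (TC) calls for it. The usual design route is emulation: a continuous-time controller is given, and the TC is chosen so that its properties survive sampling \cite{Tab,Gir}.

Such a design is judged by the performance it retains and by the minimum inter-event time (MIET) it guarantees. Disturbances put the two in conflict. Thresholds proportional to the state can lose the MIET under arbitrarily small disturbances \cite{BH}. Constant thresholds restore it but give only practical stability \cite{BH,SPH}. An enforced dwell-time, known as time-regularization, gives an $\Lp$ gain bound that depends on the dwell-time \cite{APDN,DBH,SF}.

Ghodrat and Marquez \cite{GM} studied nonlinear control-affine loops whose continuous-time gain is at most $\mu$. For $\mu_d>\mu$, their Theorem~1 yields an event-triggered system (ETS) that is globally asymptotically stable and has gain at most $\mu_d$, with a bias term. It assumes a Lyapunov function of power type certifying input-to-state stability (ISS) with respect to the sampling error and the disturbance. The TC is tuned with Lipschitz constants that depend on bounds for the initial state and the disturbance amplitude. The level $\mu$ itself is retained in \cite{GMloc}, but only for disturbances dominated by a function of the state. We know of no earlier design that retains $\mu$ and a positive MIET under exogenous disturbances when the continuous-time dissipation inequality has no slack.

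\emph{Statement of contributions:} We improve \cite[Theorem~1]{GM} to $\mu_d=\mu$, under strictly weaker hypotheses, and determine what this costs in inter-event time.

\emph{Performance.} We keep the storage function of \cite{GM}, but replace ISS by global asymptotic and local exponential stability of the undisturbed continuous-time loop. Theorem~\ref{thm:main} gives the gain $\mu$ with any prescribed positive bias. One TC serves all initial states and all bounded $\Lp$ disturbances. It also serves unbounded ones if the dynamics grow at most linearly in the disturbance. The MIET is uniform over bounded initial states and disturbance energies (and bounded amplitudes, in the superlinear case). If $p>1$ and the feedthrough gain near the origin is below $\mu$, Theorem~\ref{thm:zero} removes the bias and keeps a positive MIET along each trajectory.

\emph{Transmission.} Suppose that the Lipschitz, exponential and gradient bounds are global. By Theorem~\ref{thm:sharp}, a small nonincreasing MIET $\tau(E)$ at energy $E$ costs at most a constant times $\int_0^E\tau$ in output energy. For a linear loop satisfying all hypotheses of \cite{GM}, every causal rule pays at least $\frac13\int_0^E\tau$. In that loop the exact gain is incompatible with the amplitude-uniform MIET sought in \cite{GM}. Nor can the exact gain, zero bias and an energy-uniform MIET hold together, although any two of them can. Under the same global bounds, Theorem~\ref{thm:out} treats output-based and decentralized triggering, two directions left open in \cite{GM}.

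\textit{Notation.} $|x|$ is the Euclidean norm, $B_R$ is the closed ball of radius $R$ about the origin, and $p\in[1,\infty)$ is fixed. We write $\|w\|_{p,I}$ for the $\Lp$ norm on an interval $I$, and $\|w\|_{p,t}$ if $I=[0,t]$. $\Lp(D)$ is the set of $\Lp$ signals on $[0,\infty)$ with values in $D$. A \emph{profile} is a continuous nonincreasing function from $[0,\infty)$ to $(0,1]$.

\section{Event-triggered control system}

The plant is
\begin{equation}\label{plant}
\dot\xi=f(\xi,d)+g(\xi)u,\qquad z=h(\xi,d),\qquad \xi(0)=\xi_0,
\end{equation}
with $\xi\in\R^n$, $u\in\R^m$ and $d\in\R^q$. A feedback $u=\gamma(\xi)$ is given, and $f,g,h,\gamma$ are locally Lipschitz. The continuous-time loop has the vector field $f_c(\xi,d)=f(\xi,d)+g(\xi)\gamma(\xi)$.

Without a growth condition, an unbounded $d\in\Lp$ need not produce a solution at all. We call a set $D\subseteq\R^q$ containing $0$ \emph{admissible} if for each $R$ there is $L$ with
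\[
|f(\xi,d)-f(\xi,0)|\le L|d|\qquad(\xi\in B_R,\ d\in D).
\]
Every bounded set containing $0$ is admissible. So is $\R^q$ if, for instance, $f$ is affine in $d$. Throughout, $d\in\Lp(D)$ for some admissible $D$.

The state is sampled at instants $0=t_0<t_1<\cdots$, and $u=\gamma(\xi(t_k))$ on $[t_k,t_{k+1})$. If $t_k$ is the last instant, we set $t_{k+1}=\infty$. With the sampling error $\varepsilon(t)=\xi(t_k)-\xi(t)$, the ETS is
\begin{equation}\label{ets}
\dot\xi=f_c(\xi,d)+v,\qquad v=v(\xi,\varepsilon)=g(\xi)\big(\gamma(\xi+\varepsilon)-\gamma(\xi)\big).
\end{equation}
The MIET of a solution is $\tau_m=\inf_k(t_{k+1}-t_k)$. The ETS has \emph{$\Lp$ gain $\le\mu_d$ with bias $\eta$} if
\begin{equation}\label{gain}
\|z\|_{p,t}^p\le\mu_d^p\|d\|_{p,t}^p+\beta(\xi_0)+\eta
\end{equation}
for all $t$, $\xi_0$ and $d$, where $\beta\ge0$ is continuous and $\beta(0)=0$. As in \cite{GM}, asymptotic stability refers to $\xi$, with $d=0$ and the triggering mechanism initialized as designed.

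We use two energies, one for the data and one for the trajectory:
\[
Q(t)=|\xi_0|^p+\|d\|_{p,t}^p,\qquad S(t)=\|\xi\|_{p,t}^p+\|\dot\xi\|_{p,t}^p .
\]

\section{Event-triggering mechanism}

Lyapunov and storage functions are taken to be locally Lipschitz, and $C^1$ away from the origin. Their gradient at the origin is defined as $0$. This convention allows $p=1$.

\begin{assumption}\label{A1}
There are $\mu,c>0$ and a positive definite, radially unbounded function $V$ such that
\begin{itemize}
\item[(i)] $\nabla V(\xi)\cdot f_c(\xi,d)\le\mu^p|d|^p-|h(\xi,d)|^p$ for all $\xi,d$;
\item[(ii)] $|\nabla V(\xi)|\le c|\xi|^{p-1}$ on $B_1$;
\item[(iii)] the origin of $\dot\xi=f_c(\xi,0)$ is globally asymptotically stable and locally exponentially stable.
\end{itemize}
\end{assumption}

Assumption~1 of \cite{GM} requires (i), and (ii) on all of $\R^n$. It also requires a positive definite, radially unbounded $V_s$ and positive constants with
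\begin{equation}\label{iss}
\nabla V_s\cdot(f_c+v)\le-c_1|\xi|^p+c_2|\varepsilon|^p+c_3|d|^p,\qquad V_s(\xi)\le\bar c_1|\xi|^p .
\end{equation}

\begin{proposition}\label{prop}
Condition \eqref{iss} implies Assumption~\ref{A1}(iii). Hence every system covered by \cite[Theorem~1]{GM} satisfies Assumption~\ref{A1}.
\end{proposition}

The proof is in the Appendix. Section~\ref{sec:ex} shows that the converse fails.

We measure the harm done by holding the input through the \emph{loss rate}
\[
\ell=\max\{\nabla V(\xi)\cdot v,\,0\}+|v|^p ,
\]
which depends only on the current state and the last sample. The only design parameter is a profile $\theta$. The mechanism has one dynamic variable, which is never reset:
\begin{equation}\label{phi}
\theta(\phi)\,\dot\phi=\ell,\qquad\phi(0)=0 .
\end{equation}
The instant $t_{k+1}$ is the first $t>t_k$ at which
\begin{equation}\label{tc}
t-t_k\ge\theta(\phi(t))\qquad\text{and}\qquad\ell(t)\ge\theta(\phi(t))\,|\xi(t)|^p ,
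\end{equation}
where $\ell$ is evaluated before the update. If \eqref{tc} is ever met, there is a first such time. Indeed, the first inequality fails near $t_k$, $\ell$ is continuous where $\xi\ne0$, and the second inequality holds where $\xi=0$.

Solutions are Carath\'eodory solutions with finitely many events on each compact subinterval of their domain. They exist locally because $D$ is admissible. Our statements hold for every maximal solution, so uniqueness is not needed.

By \eqref{phi}, $\phi$ is nondecreasing, and the accumulated loss is
\begin{equation}\label{W}
W(t):=\int_0^t\ell(s)\,ds=\int_0^{\phi(t)}\theta(s)\,ds\le\theta(0)\phi(t).
\end{equation}
The chain rule for $V(\xi(t))$ holds almost everywhere, including at zeros of $\xi$, where $V(\xi(t))$ is minimal. Assumption~\ref{A1}(i) and the definition of $\ell$ therefore give
\begin{equation}\label{diss}
V(\xi(t))+\|z\|_{p,t}^p\le V(\xi_0)+\mu^p\|d\|_{p,t}^p+W(t),\qquad\|v\|_{p,t}^p\le W(t).
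\end{equation}
Thus $\int_0^\infty\theta$ is a budget that the loss cannot exceed. What has to be ruled out is $\phi\to\infty$, which could make events accumulate. The next two lemmas, proved in the Appendix under Assumption~\ref{A1}, serve this purpose.

\begin{lem}\label{lem:S}
For each $R>0$ and admissible $D$ there is $M=M(R,D)\ge1$ with the following property. Let $\xi:[0,t]\to B_R$ solve $\dot\xi=f_c(\xi,d)+v$, with $d\in\Lp(D)$ and an arbitrary $v\in\Lp$. Then
\[
S(t)\le M\big(Q(t)+\|v\|_{p,t}^p\big).
\]
\end{lem}

\begin{lem}\label{lem:phi}
For each $R>0$ there is $N=N(R)\ge1$, independent of $\theta$, such that every solution of \eqref{ets}, \eqref{phi}, \eqref{tc} that stays in $B_R$ on $[0,t]$ satisfies $\phi(t)\le NS(t)$.
\end{lem}

\begin{rmk}
The independence of $N$ from $\theta$ is the key point. Equation \eqref{phi} divides the loss by the current waiting time, but the loss rate during that wait is, on average, smaller by the same factor.
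\end{rmk}

\section{Main results}

\subsection{Uniform isolation of triggering instants}

\begin{deff}\label{def:sep}
The MIET is \emph{energy-uniform} on $\Lp(D)$ if, for every $E>0$, the infimum of $\tau_m$ over all solutions with $d\in\Lp(D)$ and $Q(\infty)\le E$ is positive. It is \emph{amplitude-uniform} if there is $a>0$ such that, for every compact $\Xi$, the infimum of $\tau_m$ over $\xi_0\in\Xi$ and $\|d\|_\infty\le a$ is positive.
\end{deff}

The second notion is the robust semi-global event-separation of \cite{BH}, which is used in \cite{GM}. By piecewise linear interpolation, the first is equivalent to the existence of a profile $\tau$ with $\tau_m\ge\tau(Q(\infty))$ for all solutions. We call such a $\tau$ a \emph{separation profile}.

\begin{lem}\label{lem:cont}
If $\xi$ and $\phi$ are bounded along a maximal solution, then it is defined on $[0,\infty)$ and $\tau_m\ge\theta(\sup\phi)$. If also $S(\infty)<\infty$, then $\xi(t)\to0$.
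\end{lem}

\begin{proof}
The bound on $\tau_m$ follows from \eqref{tc}. Suppose that the domain has a finite endpoint $T$. Then there are finitely many events and $\dot\xi$ is integrable, so $(\xi,\phi)$ has a limit at $T$. The solution can be continued from this limit, after an update if \eqref{tc} holds at $T$. This contradicts maximality. Finally, almost everywhere,
\begin{equation}\label{sup}
\Big|\frac{d}{dt}|\xi|^p\Big|\le p\big(|\xi|^p+|\dot\xi|^p\big).
\end{equation}
If $S(\infty)<\infty$, both $|\xi|^p$ and its derivative are integrable, and so $\xi(t)\to0$.
\end{proof}

\begin{lem}\label{lem:sep}
Let Assumption~\ref{A1} hold and let $\eta=\int_0^\infty\theta<\infty$. Given $E>0$, choose $R$ so that $B_R$ contains the set where
\[
V\le\max_{|x|^p\le E}V(x)+\mu^pE+\eta .
\]
Then every maximal solution with $d\in\Lp(D)$ and $Q(\infty)\le E$ is defined on $[0,\infty)$, has $\xi(t)\to0$, and satisfies
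\begin{equation}\label{miet}
\tau_m\ge\theta\big(M(R,D)\,N(R)\,(E+\eta)\big)>0 .
\end{equation}
\end{lem}

\begin{proof}
On the domain of the solution, \eqref{W} gives $W\le\eta$. By \eqref{diss}, $\xi$ stays in $B_R$ and $\|v\|_{p,t}^p\le\eta$. Lemma~\ref{lem:S} gives $S\le M(E+\eta)$, and Lemma~\ref{lem:phi} gives $\phi\le MN(E+\eta)$. Now apply Lemma~\ref{lem:cont}.
\end{proof}

\subsection{Comparison with existing strategies}

The mechanism \eqref{phi}, \eqref{tc} draws on several earlier ideas.

$\bullet$ \cite{GM}: The term $\nabla V\cdot v$ and the use of a summable allowance come from this work. There, the error made during a window of fixed length after each event is absorbed using $\mu_d>\mu$. Here that error is also charged to the allowance, and the window shrinks as the allowance is spent. Unlike the rule of \cite{GM}, ours has an explicit waiting time.

$\bullet$ \cite{APDN,DBH,SF}: A constant $\theta$ turns \eqref{tc} into a time-regularized rule. Theorem~\ref{thm:sharp} shows that a constant dwell-time cannot retain $\mu$ in general. Fast periodic sampling preserves dissipation inequalities in a semi-global practical sense \cite{LNT}.

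$\bullet$ \cite{Gir,MGM}: The unspent budget $\eta-W$ is a variable of the kind used in dynamic and integral-based triggering.

$\bullet$ \cite{IKL,IT}: These works shorten a sampling period adaptively until stability is reached. We adapt it to the loss in a dissipation inequality. Bounding the hold error by the $\Lp$ norm of the derivative, as in the proof of Lemma~\ref{lem:phi}, is also a standard tool \cite{Mir07}.

$\bullet$ \cite{PM}: A positive MIET is obtained there without ISS, for systems without disturbances.

$\bullet$ \cite{AH,Mir17}: These works study the limits of $H_\infty$ performance of linear systems under intermittent sampling, with a redesigned controller. Our lower bound concerns a fixed controller and an energy-dependent MIET.

\subsection{$\Lp$-gain performance}

\begin{thm}\label{thm:main}
Let Assumption~\ref{A1} hold, and let $\theta$ be a profile with $\eta=\int_0^\infty\theta<\infty$. For every admissible $D$, the ETS \eqref{ets}, \eqref{phi}, \eqref{tc} has the following properties.
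\begin{itemize}
\item[(i)] For all $\xi_0\in\R^n$ and $d\in\Lp(D)$, maximal solutions are defined on $[0,\infty)$, have $\xi(t)\to0$, and satisfy
\begin{equation}\label{main}
V(\xi(t))+\|z\|_{p,t}^p\le\mu^p\|d\|_{p,t}^p+V(\xi_0)+\eta\qquad(t\ge0).
\end{equation}
In particular, the $\Lp$ gain is at most $\mu$, with bias $\eta$.
\item[(ii)] The MIET is energy-uniform on $\Lp(D)$ and obeys \eqref{miet}.
\item[(iii)] There is $r>0$, depending only on the system, $V$ and $D$, such that the following holds. If $\max\{\eta,\theta(0)\}\le\sigma r$ with $\sigma\in(0,1]$, then $\eta$ in \eqref{main} may be replaced by $\min\{\eta,\sigma Q(t)\}$. In this case the origin is globally asymptotically stable, and the ETS also has gain $\le(\mu^p+\sigma)^{1/p}$ with zero bias.
\end{itemize}
\end{thm}

\begin{proof}
Parts (i) and (ii) follow from Lemma~\ref{lem:sep}, \eqref{diss} and $W\le\eta$.

For (iii), let $M=M(1,D)$ and $N=N(1)$. Choose $0<r\le1/(2MN)$ so small that
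\[
\max_{|x|^p\le r}V(x)+(\mu^p+1)r<\min_{|x|\ge1}V(x).
\]
We claim that $W(t)\le\sigma Q(t)$ for every $t$. If $Q(t)>r$, this follows from $W\le\eta\le\sigma r$. If $Q(t)\le r$, then \eqref{main} keeps $\xi$ in $B_1$ on $[0,t]$. By \eqref{W}, \eqref{diss} and Lemmas~\ref{lem:S} and~\ref{lem:phi},
\[
W(t)\le\theta(0)MN\big(Q(t)+W(t)\big)\le\tfrac\sigma2Q(t)+\tfrac12W(t),
\]
which proves the claim. Inserting it in \eqref{diss} gives the refined inequality, and \eqref{gain} with zero bias and $\beta=V+\sigma|\cdot|^p$. For $d=0$ we get $V(\xi(t))\le V(\xi_0)+\sigma|\xi_0|^p$, so the origin is stable. It is globally attractive by (i).
\end{proof}

\begin{rmk}
The TC uses no bound on $\xi_0$ or $d$. Every integrable profile, multiplied by a small constant, meets the condition in (iii). For asymptotic stability alone one may take $D=\{0\}$ there. Thus a single TC gives global asymptotic stability and \eqref{main} for all admissible $D$ at once.
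\end{rmk}

We next remove the bias at the level $\mu$ itself. To move the state away from rest within a short time, the disturbance must supply more energy than it stores or delivers to the output. The surplus can serve as the budget.

\begin{assumption}\label{A2}
$p>1$, $D$ is admissible, and there are $L_h\ge0$ and $0\le\mu_0<\mu$ such that $|h(\xi,d)|\le L_h|\xi|+\mu_0|d|$ on $B_1\times D$.
\end{assumption}

The inequality holds with $\mu_0=0$ whenever $h$ does not depend on $d$, since Assumption~\ref{A1}(i) forces $h(0,0)=0$.

\begin{thm}\label{thm:zero}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\sigma>0$. There is a triggering mechanism, using only the past of $\xi$, with the following property. For all $\xi_0$ and $d\in\Lp(D)$, each maximal solution is defined on $[0,\infty)$, has $\tau_m>0$ and $\xi(t)\to0$, and satisfies
\begin{equation}\label{zero}
V(\xi(t))+\|z\|_{p,t}^p\le\mu^p\|d\|_{p,t}^p+(1+\sigma)V(\xi_0)\qquad(t\ge0).
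\end{equation}
Hence the gain is at most $\mu$ with zero bias, and the origin is globally asymptotically stable.
\end{thm}

\begin{proof}
Fix a profile $\theta$ with $\int_0^\infty\theta\le1$. If $\xi_0\ne0$, use \eqref{phi}, \eqref{tc} with the profile $\min\{1,\sigma V(\xi_0)\}\,\theta$, and apply Theorem~\ref{thm:main}(i),(ii).

Let $\xi_0=0$. Since $f_c(0,0)=0$, there is $L>L_h$ such that, on $B_1\times D$,
\[
|f(\xi,d)+g(\xi)\gamma(0)|\le L(|\xi|+|d|),\qquad V(\xi)\le L|\xi|^p .
\]
Since $p>1$ and $\mu_0<\mu$, we can choose $0<s_0\le1/(2L)$ with
\begin{equation}\label{s0}
(\mu_0+2L^2s_0)^p+(L+1)(2L)^ps_0^{p-1}\le\mu^p .
\end{equation}
Put $t_*=\inf\{t:\xi(t)\ne0\}$. Hold $u=\gamma(0)$ until
\[
t_1=\min\big\{t_*+s_0,\ \inf\{t:|\xi(t)|=1\}\big\}.
\]
Let $\rho(t)=\max_{[0,t]}|\xi|$, and consider a finite $t\le t_1$. On $[0,t]$ the state lies in $B_1$ and vanishes outside an interval of length at most $s_0$. H\"older's inequality gives
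\[
\rho(t)\le Ls_0\rho(t)+Ls_0^{1-1/p}\|d\|_{p,t},\qquad\text{so}\qquad\rho(t)\le2Ls_0^{1-1/p}\|d\|_{p,t}.
\]
Consequently,
\[
\|z\|_{p,t}\le Ls_0^{1/p}\rho(t)+\mu_0\|d\|_{p,t}\le(\mu_0+2L^2s_0)\|d\|_{p,t}.
\]
With $V(\xi(t))\le L\rho(t)^p$ and \eqref{s0}, we obtain
\begin{equation}\label{surplus}
V(\xi(t))+\|z\|_{p,t}^p+\rho(t)^p\le\mu^p\|d\|_{p,t}^p\qquad(t\le t_1).
\end{equation}

If $t_*=\infty$, then $\xi\equiv0$ and \eqref{zero} holds. Otherwise $t_*<t_1<\infty$ and $0<\rho(t_1)\le1$. Sample at $t_1$, and from then on use \eqref{phi}, \eqref{tc} with $\phi(t_1)=0$ and the profile $\rho(t_1)^p\theta$. Theorem~\ref{thm:main}, applied from $t_1$, gives completeness, convergence, a positive MIET, and \eqref{main} with bias at most $\rho(t_1)^p$. Adding \eqref{surplus} at $t=t_1$ cancels this bias and proves \eqref{zero}. Stability follows from \eqref{zero} with $d=0$.
\end{proof}

\subsection{Limits of inter-event time enlargement}

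We now ask how long the inter-event times can be for a given performance. A \emph{scheduler} assigns to each $\xi_0$ and $d\in\Lp(\R^q)$ a sampling sequence for \eqref{ets}, with $t_0=0$ and no finite accumulation point. It is \emph{causal} if, for each $\xi_0$ and $T$, disturbances that agree almost everywhere on $[0,T]$ produce the same instants in $[0,T]$. It may have unlimited memory and may measure $d$. Its \emph{excess} at energy $E$ is
\[
\Lambda(E)=\sup\big\{\|z\|_{p,t}^p-\mu^p\|d\|_{p,t}^p-V(\xi_0):\ t\ge0,\ Q(\infty)\le E\big\}.
\]
The upper bound uses a global form of our hypotheses.

\begin{assumption}\label{A3}
$f_c$ is globally Lipschitz, and the origin of $\dot\xi=f_c(\xi,0)$ is globally exponentially stable. For some $L$ and all $\xi,\varepsilon$, $|\nabla V(\xi)|\le L|\xi|^{p-1}$ and $|v(\xi,\varepsilon)|\le L|\varepsilon|$.
\end{assumption}

In this case $\R^q$ is admissible, and the constants in the proofs of Lemmas~\ref{lem:S} and~\ref{lem:phi} do not depend on $R$.

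The lower bound uses the planar system
\begin{equation}\label{rot}
\dot\xi=-\xi+u+d,\qquad\gamma(\xi)=J\xi,\qquad z=\xi,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\end{equation}
Here $v=J\varepsilon$. For $V=|\xi|^p$, Young's inequality gives
\[
\nabla V\cdot(f_c+v)\le-|\xi|^p+|d+J\varepsilon|^p .
\]
So \eqref{rot} satisfies Assumptions~\ref{A1} and~\ref{A3} with $\mu=1$. It also satisfies Assumption~1 of \cite{GM}, with $V_s=V$, and Assumption~\ref{A2} if $p>1$.

\begin{thm}\label{thm:sharp}
Let $\tau$ be a profile.
\begin{itemize}
\item[(i)] Under Assumptions~\ref{A1} and~\ref{A3} there is $C$, independent of $\tau$, such that the following holds if $\tau(0)\le1/C$. The mechanism \eqref{phi}, \eqref{tc} with $\theta(s)=\tau(s/C)$ is a causal scheduler with separation profile $\tau$, and
\[
\Lambda(E)\le C\int_0^E\tau(s)\,ds\qquad(E>0).
\]
\item[(ii)] For \eqref{rot}, every causal scheduler with separation profile $\tau$ has
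\[
\Lambda(E)\ge\frac13\int_0^E\tau(s)\,ds\qquad(E>0).
\]
If it satisfies \eqref{gain} with $\mu_d=1$, then $\eta\ge\frac13\int_0^\infty\tau$. In particular, $\tau$ is integrable and $\eta>0$.
\item[(iii)] For \eqref{rot}, a causal scheduler with an amplitude-uniform MIET can satisfy \eqref{gain} only with $\mu_d>1$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Let $C=2MN$. By Lemmas~\ref{lem:S} and~\ref{lem:phi}, \eqref{W} and \eqref{diss},
\[
\phi\le MN\big(Q+\theta(0)\phi\big)\le\tfrac C2Q+\tfrac12\phi .
\]
Hence $\phi\le CQ$ and $W\le\int_0^{CQ}\theta=C\int_0^Q\tau$. By \eqref{diss}, $\xi$ is bounded and $\Lambda$ obeys the stated bound. Lemma~\ref{lem:cont} gives completeness and $\tau_m\ge\theta(CQ(\infty))=\tau(Q(\infty))$. With the input held, the vector field is locally Lipschitz in $\xi$ uniformly in $d$, so solutions are unique. Since \eqref{tc} is met at each event, the scheduler is causal.

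For (ii) and (iii), fix $\xi_0$ with $|\xi_0|=a>0$. Assume only that $\tau_m\ge\tau(Q(\infty))$ for this $\xi_0$ and all compactly supported $d$ with $\|d\|_\infty\le a$. We show that for each $T\ge1$ there is such a $d$, supported in $[0,T]$, with
\begin{equation}\label{adv}
\|z\|_{p,T}^p=a^pT,\qquad\|z\|_{p,T}^p-\|d\|_{p,T}^p\ge\frac13\int_{2a^p}^{(T+1)a^p}\tau(s)\,ds .
\end{equation}

\emph{Construction.} While $u=J\xi(t_k)$ is held, the pair
\begin{equation}\label{pair}
\begin{aligned}
\xi(t_k+s)&=(\sech s)\,\xi(t_k)+(\tanh s)\,J\xi(t_k),\\
d(t_k+s)&=(1-\tanh s)\,\xi(t_k+s)
\end{aligned}
\end{equation}
solves \eqref{rot}, as differentiation shows. Along it $|\xi|$ is constant.

Suppose that $t_0,\dots,t_k<T$ and $d$ on $[0,t_k)$ have been fixed. Extend $d$ to $[t_k,T]$ by the explicit function of time in \eqref{pair}, and by zero after $T$. Let $t_{k+1}$ be the next instant that the scheduler assigns to this signal. If $t_{k+1}\ge T$, stop. Otherwise keep $d$ on $[0,t_{k+1})$ and repeat. By causality, later changes do not alter the instants already found. Each trial signal has $Q(\infty)\le a^p(1+T)$, so each step advances by at least $\tau(a^p(1+T))$. The construction therefore stops. The resulting $d$ has $|d|\le a$ and keeps $|\xi|=a$ on $[0,T]$.

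\emph{Estimate.} The instants divide $[0,T]$ into finitely many intervals. Consider one of them, $I=[t_k,t_k+\Delta]$. On it,
\[
|z|^p-|d|^p=a^p\big(1-(1-\tanh s)^p\big)\ge a^p\tanh s .
\]
Since $\tanh$ is concave on $[0,\infty)$ and $\tanh1>2/3$,
\[
\int_I(|z|^p-|d|^p)\,dt\ge\frac{a^p}2\Delta\tanh\Delta\ge\frac{a^p}3\Delta\min\{\Delta,1\}.
\]
If $\Delta<1$ and $I$ is the last interval, then $I\subset[T-1,T]$, and we discard its nonnegative contribution. In every other case,
\[
\min\{\Delta,1\}\ge\tau\big(a^p(2+t)\big)\qquad(t\in I).
\]
This is clear if $\Delta\ge1$. If $\Delta<1$, set $d$ to zero after $t_{k+1}$. By causality, $t_k$ and $t_{k+1}$ remain consecutive instants. Hence $\Delta\ge\tau(a^p(1+t_{k+1}))$, and $t_{k+1}\le t+1$ gives the claim. Summing over the intervals yields the lower bound $\frac{a^p}3\int_0^{T-1}\tau(a^p(2+t))\,dt$, which is \eqref{adv}.

(ii) For $2a^p\le E$, take $T=E/a^p-1$. Then $Q(\infty)\le E$, and \eqref{adv} gives $\Lambda(E)\ge\frac13\int_{2a^p}^E\tau-a^p$. Let $a\to0$. If \eqref{gain} holds with $\mu_d=1$, letting $T\to\infty$ in \eqref{adv} gives $\beta(\xi_0)+\eta\ge\frac13\int_{2a^p}^\infty\tau$. Again let $a\to0$.

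(iii) Take $a$ from Definition~\ref{def:sep} and $\Xi=\{\xi_0\}$. Then \eqref{adv} holds with a constant profile $\tau_0\in(0,1]$, so $\|d\|_{p,T}^p\le a^p(T-\tau_0(T-1)/3)$. Divide \eqref{gain} by $a^pT$ and let $T\to\infty$. This gives $\mu_d^p\ge(1-\tau_0/3)^{-1}>1$.
\end{proof}

\begin{rmk}
For \eqref{rot}, a profile with small $\tau(0)$ is thus compatible with the exact gain if and only if it is integrable. For instance, $\tau(E)=\kappa/\big((e+E)\log^\alpha(e+E)\big)$, with $\alpha\ge0$ and small $\kappa$, is compatible exactly when $\alpha>1$. Part (iii) shows that a gap between $\mu_d$ and $\mu$ is not peculiar to dwell-time designs. For this system it affects every causal rule with an amplitude-uniform MIET.
\end{rmk}

\subsection{Output-based and decentralized triggering}

Let $\xi$ now contain the states of the plant and of any dynamic controllers. Node $i\in\{1,\dots,\nu\}$ sees only $y_i=h_i(\xi)$, where $h_i$ is globally Lipschitz and $h_i(0)=0$. It transmits at its own instants $t^i_k$, with $t_0^i=0$, and its error is $\varepsilon_i(t)=y_i(t_k^i)-y_i(t)$. The closed loop is $\dot\xi=f_c(\xi,d)+v(\xi,\varepsilon)$, with $\varepsilon=(\varepsilon_1,\dots,\varepsilon_\nu)$ and any locally Lipschitz $v$. Node $i$ integrates
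\[
\theta(\phi_i)^p\,\dot\phi_i=|\varepsilon_i|^p,\qquad\phi_i(0)=0,
\]
and transmits as soon as
\begin{equation}\label{tcout}
t-t^i_k\ge\theta(\phi_i)\qquad\text{and}\qquad|\varepsilon_i|\ge\theta(\phi_i)|y_i| .
\end{equation}
This rule uses no model of the system.

\begin{thm}\label{thm:out}
Let Assumptions~\ref{A1} and~\ref{A3} hold for this loop. There is $C$ such that the following holds for every profile with $\delta^p=\int_0^\infty\theta^p<\infty$, every $\xi_0$ and every $d\in\Lp(\R^q)$. Under \eqref{tcout}, maximal solutions are defined on $[0,\infty)$, have $\xi(t)\to0$, and satisfy
\[
\|z\|_{p,t}\le\mu\|d\|_{p,t}+C(|\xi_0|+\delta),\qquad t^i_{k+1}-t^i_k\ge\theta\big(C(Q(\infty)+\delta^p)\big).
\]
If $\theta(0)\le1/C$, the origin is globally asymptotically stable.
\end{thm}

\begin{proof}
The constants $C_j$ below depend only on the system and $V$. Split each holding interval of node $i$ as in the proof of Lemma~\ref{lem:phi}. On the initial part $I$, of length $\Delta$, we have $\theta(\phi_i)\ge\Delta$ and $\|\varepsilon_i\|_{p,I}\le\Delta\|\dot y_i\|_{p,I}$. So $\phi_i$ grows there by at most $\|\dot y_i\|_{p,I}^p$. On the remaining part, $\dot\phi_i\le|y_i|^p$. Hence $\phi_i\le C_1S$. Since $\|\varepsilon_i\|_{p,t}^p=\int_0^{\phi_i(t)}\theta^p$,
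\begin{equation}\label{vout}
\|v\|_{p,t}^p\le C_2\min\{\delta^p,\ \theta(0)^pS(t)\}.
\end{equation}
Lemma~\ref{lem:S} now gives $S\le C_3(Q+\delta^p)$. This bounds every $\phi_i$, and by \eqref{sup} it bounds $\xi$. The argument of Lemma~\ref{lem:cont} gives completeness, convergence and the inter-event bound.

Put $X=\mu\|d\|_{p,t}+L^{1/p}|\xi_0|+\delta$. Since $V\le L|\cdot|^p$, we have $\mu^p\|d\|_{p,t}^p+V(\xi_0)\le X^p$. Also $S(t)\le C_4X^p$. By Assumption~\ref{A1}(i), H\"older's inequality and \eqref{vout},
\[
\|z\|_{p,t}^p\le X^p+L\|\xi\|_{p,t}^{p-1}\|v\|_{p,t}\le X^p+C_5\delta X^{p-1}\le(X+C_5\delta)^p .
\]
Finally, if $MC_2\theta(0)^p\le\frac12$, then Lemma~\ref{lem:S} and \eqref{vout} give $S\le2MQ$. For $d=0$, \eqref{sup} yields $|\xi(t)|^p\le(1+2pM)|\xi_0|^p$, which proves stability.
\end{proof}

\begin{rmk}
In Theorem~\ref{thm:out} the bias is added to the norms, as in the textbook definition of finite-gain stability \cite[Ch.~5]{Kha}. For $p>1$ this is weaker than \eqref{gain} at the level $\mu$. It implies \eqref{gain} at every level $\mu_d>\mu$, for one and the same TC.
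\end{rmk}

\section{Example}\label{sec:ex}

\subsection{System model}

Take $p=2$ and
\[
\dot\xi=\xi^3+u+d,\qquad\gamma(\xi)=-\xi-\xi^3,\qquad z=\xi .
\]
With the constant error $\varepsilon=-1$ and $d=0$ we get $\dot\xi=3\xi^2-4\xi+2$, whose solutions all escape in finite time. So \eqref{iss} fails, and \cite[Theorem~1]{GM} does not apply.

No fixed dwell-time works globally either. From $\xi_0=0$, with $u=0$ held and $d=a>0$, the escape time is $\int_0^\infty(x^3+a)^{-1}dx$. This tends to zero as $a\to\infty$.

\subsection{Verification of Assumptions \ref{A1} and \ref{A2}}

The continuous-time loop is $\dot\xi=-\xi+d$, and its $\mathcal L_2$ gain is exactly $1$. For $V=\xi^2$ we have $2\xi(d-\xi)\le d^2-\xi^2$. Hence Assumption~\ref{A1} holds with $\mu=1$. Assumption~\ref{A2} holds with $D=\R$ and $\mu_0=0$.

\subsection{Triggering condition}

Choose $\theta(s)=\eta/(1+s)^2$ with $0<\eta\le1$. For all $\xi_0$ and all $d\in\mathcal L_2$, Theorem~\ref{thm:main} gives
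\[
\xi(t)^2+\|z\|_{2,t}^2\le\|d\|_{2,t}^2+\xi_0^2+\eta .
\]
In particular $|\xi|\le R$, where $R^2=Q(\infty)+\eta$.

The MIET can be bounded explicitly. Squaring and integrating $\dot\xi+\xi=d+v$ shows that $M=2$ works in Lemma~\ref{lem:S}. Since $|v|\le(1+3R^2)|\varepsilon|$, the proof of Lemma~\ref{lem:phi} gives $N=4(1+3R^2)^2$. Therefore
\[
\tau_m\ge\frac{\eta}{\big(1+8R^2(1+3R^2)^2\big)^2}.
\]
With the mechanism of Theorem~\ref{thm:zero} instead, $\|z\|_{2,t}\le\|d\|_{2,t}$ whenever $\xi_0=0$.

\subsection{Role of local exponential stability}

A second system shows that this hypothesis cannot be deleted from Theorem~\ref{thm:main}. With $\xi\in\R^2$ and scalar $d$, let
\[
\dot\xi=-|\xi|^2\xi+\xi d+u,\qquad\gamma(\xi)=J\xi,\qquad z=|\xi|^2 .
\]
All other parts of Assumption~\ref{A1} hold with $p=2$, $V=|\xi|^2$ and $\mu=1$. Let $d=0$ and $\xi_0\ne0$. We show that no sampling sequence with $\tau_m>0$ gives $\xi(t)\to0$.

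Write $\xi(t_k+s)=x(s)\xi(t_k)+y(s)J\xi(t_k)$, where
\[
\dot x=-|\xi|^2x,\qquad\dot y=1-|\xi|^2y,\qquad x(0)=1,\quad y(0)=0 .
\]
As $x>0$, the state never vanishes. Suppose that $\xi(t)\to0$. There is no last instant $t_k$, since otherwise $\dot\xi\to J\xi(t_k)\ne0$. Choose $b>0$ with $1-e^{-b\tau_m}\ge2b^2$. For large $k$ we have $|\xi|^2\le b$ after $t_k$. Then $x\ge1-\omega$ and $y\ge\omega/b$, where $\omega=1-e^{-bs}$. At $s=t_{k+1}-t_k$ we have $\omega\ge2b^2$, and so
\[
x^2+y^2\ge1-2\omega+\omega^2/b^2\ge1 .
\]
Thus $|\xi(t_k)|$ is positive and eventually nondecreasing, a contradiction.

\section{Conclusion}

Tying the waiting time to the loss already incurred lets an ETS keep the $\Lp$ gain of its continuous-time controller under Assumption~\ref{A1}, without ISS. The price is an MIET that decreases with the disturbance energy. Under global bounds, the integral of the separation profile measures this trade-off up to a constant factor in the worst case. The lower bound concerns zero-order-hold emulation of one particular loop, so other plants or redesigned controllers may allow longer intervals. Measurement noise, transmission delays, and output-based triggering without global Lipschitz bounds are not treated here.

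\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $x(s;y)$ be the solution of $\dot x=f_c(x,0)$ with $x(0)=y$. By \eqref{iss} with $\varepsilon=0$ and $d=0$,
\[
\dot V_s\le-c_1|x|^p\le-(c_1/\bar c_1)V_s .
\]
So the origin is a globally asymptotically stable equilibrium. Solutions from $B_1$ remain in a ball on which $|f_c(x,0)|\le L|x|$ for some $L>0$. Hence $|x(s;y)|\ge e^{-Ls}|y|$ for $y\in B_1$, and
\[
V_s(y)\ge c_1\int_0^\infty|x(s;y)|^p\,ds\ge\frac{c_1}{pL}|y|^p .
\]
Thus $V_s$ is comparable to $|y|^p$ on $B_1$ and decays exponentially. This gives local exponential stability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:S}]
Let $x(s;y)$ be as above. Global asymptotic stability of an autonomous system is uniform on compact sets \cite[Ch.~4]{Kha}. So the solutions from $B_R$ stay in a common ball and enter the region of exponential decay within a common time. Until then they grow by at most a fixed factor, by the Lipschitz bound on that ball. Hence there are $K\ge1$ and $T>0$ with
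\[
|x(s;y)|\le K|y|\quad(s\ge0),\qquad|x(T;y)|\le\tfrac12|y|\qquad(y\in B_R).
\]

Let $L$ be a Lipschitz constant of $f_c(\cdot,0)$ on $B_{KR}$ that also serves in the admissibility bound on $B_R$. Put $w=\dot\xi-f_c(\xi,0)$ on $[0,t]$, and $w=0$ afterwards. Then $|w|\le L|d|+|v|$ on $[0,t]$. For integers $j\ge0$ with $jT\le t$, define
\[
a_j=|\xi(jT)|,\qquad b_j=e^{LT}\int_{jT}^{(j+1)T}|w(s)|\,ds .
\]
Gronwall's inequality gives
\[
|\xi(jT+s)-x(s;\xi(jT))|\le b_j\qquad(0\le s\le\min\{T,t-jT\}).
\]
Therefore $|\xi(jT+s)|\le Ka_j+b_j$ for these $s$, and $a_{j+1}\le\frac12a_j+b_j$ whenever $(j+1)T\le t$. For the $p$-norms of these finite sequences, the inequalities of Minkowski and H\"older give
\[
|a|_p\le2|\xi_0|+2|b|_p,\qquad|b|_p\le e^{LT}T^{1-1/p}\|w\|_{p,t}.
\]
The claim now follows from $\|\xi\|_{p,t}\le T^{1/p}(K|a|_p+|b|_p)$ and $|\dot\xi|\le L|\xi|+|w|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
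By continuity of $\nabla V$ away from the origin, Assumption~\ref{A1}(ii) holds on $B_R$ with a larger constant. Also $g$ is bounded and $\gamma$ is Lipschitz on $B_R$. So there is $C\ge1$ such that
\[
\ell\le C\big(|\xi|^{p-1}|\varepsilon|+|\varepsilon|^p\big)\qquad\text{whenever }\xi,\ \xi+\varepsilon\in B_R .
\]
Fix $t_k<t$ and put $t'=\min\{t,t_{k+1}\}$. Let $\hat t$ be the largest time in $[t_k,t']$ with $\hat t-t_k\le\theta(\phi(\hat t))$. Put $I=[t_k,\hat t]$ and $\Delta=\hat t-t_k\in(0,1]$.

Since $\theta(\phi(\cdot))$ is nonincreasing, $\theta(\phi)\ge\Delta$ on $I$. Moreover, on $I$,
\[
|\varepsilon|\le\int_I|\dot\xi|\,ds\le\Delta^{1-1/p}\|\dot\xi\|_{p,I},\qquad\text{so}\qquad\|\varepsilon\|_{p,I}\le\Delta\|\dot\xi\|_{p,I}.
\]
By \eqref{phi} and H\"older's inequality,
\[
\phi(\hat t)-\phi(t_k)\le\frac C\Delta\Big(\Delta\|\xi\|_{p,I}^{p-1}\|\dot\xi\|_{p,I}+\Delta^p\|\dot\xi\|_{p,I}^p\Big)\le2C\big(\|\xi\|_{p,I}^p+\|\dot\xi\|_{p,I}^p\big).
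\]
On $(\hat t,t')$ the first inequality in \eqref{tc} holds and no event occurs. So the second one fails, and $\dot\phi\le|\xi|^p$ there. Summing over $k$ proves the lemma with $N=2C$.
\end{proof}

\end{document}
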